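\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sign}{\mathsf{sign}}

\begin{document}
\title{One-Bit Over-the-Air Aggregation at Every SNR:\\
Optimal Design and Minimax Convergence Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{one-bit broadband digital aggregation} (OBDA), edge devices transmit the signs of their stochastic gradients simultaneously, and the wireless channel computes a majority vote. The convergence theorem of Zhu, Du, G\"und\"uz and Huang for this scheme needs a batch size proportional to the number of rounds. It is also void below a threshold on the \emph{signal-to-noise ratio} (SNR). We remove both restrictions and determine the best possible rate. Consider $K$ devices with SNR $\rho$ and batch size $n_b$, and a non-convex loss with smoothness $L$, initial gap $\Delta$ and gradient noise $\sigma$. In high dimension, the minimax number of rounds for reaching gradient norm $\epsilon$ over a Gaussian multiple access channel, with gradients evaluated at the server's model, is
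\[
\Theta\left(\frac{L\Delta}{\epsilon^2}\left[1+\frac1{K^2\rho}
+\frac{\sigma}{\epsilon K\sqrt{\rho n_b}}+\frac{\sigma^2}{\epsilon^2Kn_b}\right]\right).
\]
The upper bound is attained by a variant of OBDA that accumulates gradients and repeats its votes. The lower bound allows arbitrary analog or digital codes, memory, noiseless feedback and any bandwidth. The third term, of order $\epsilon^{-3}$, arises only when gradient noise and channel noise are both present. The original OBDA is optimal when $K\rho\ge1$, whereas at lower SNR every memoryless scheme can be polynomially slower. The upper bound extends to fading and imperfect channel knowledge, and under Rayleigh fading it is tight up to a logarithmic factor.
\end{abstract}

\section{Introduction}
In \emph{federated edge learning} (FEEL), a server trains a model on data that remain on wireless devices. Each update requires a sum of high-dimensional vectors, and a \emph{multiple access channel} (MAC) forms such a sum when the devices transmit together. Zhu, Du, G\"und\"uz and Huang \cite{zhu} showed how to exploit this with digital modulation. In their OBDA scheme, each device sends one sign per model parameter, and the server takes the sign of what it receives.

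Their main result concerns the expected $\ell_1$ norm of the gradient averaged over $N$ rounds, denoted by $\bar G$. For \emph{additive white Gaussian noise} (AWGN) channels, and with its free parameter $\gamma$ set to one, \cite[Theorem 1]{zhu} states that
\begin{equation}\label{eq:old}
\bar G\le\Big(1-\frac1{K\sqrt\rho}\Big)^{-1}\frac1{\sqrt N}
\left[\sqrt L\Big(\Delta+\frac12\Big)+\frac{2\sigma}{\sqrt K}+\frac{2\sigma}{K\sqrt\rho}\right].
\end{equation}
This bound requires $K\sqrt\rho>1$ and the batch size $n_b=N$. It also leaves open whether another scheme could use the channel better. We settle these three points under the learning assumptions of \cite{zhu}.

\subsection{Sign-Based FEEL}
Majority-vote signSGD was introduced in \cite{bern18}. For noiseless links, small batches have been analyzed through stationarity measures that weight each coordinate by the reliability of its sign \cite{bern19,safaryan,chen}. Our descent argument follows this approach. A tight lower bound in the $\ell_1$ geometry is given in \cite{tao} for the signSGD algorithm itself.

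On the wireless side, non-coherent voting removes the need for \emph{channel state information} (CSI), with an analysis that again uses $n_b\propto N$ \cite{sahin}. Error feedback is added to OBDA in \cite{liu}, and retransmissions are studied for analog aggregation in \cite{hellstrom}. These works give upper bounds for particular schemes.

\subsection{Fundamental Limits of Distributed Learning}
Lower bounds for over-the-air optimization were proved in \cite{jmt,jha}. They concern convex losses and encoders that act on the current gradient. One-shot estimation over a Gaussian MAC without feedback is treated in \cite{gastpar,lee}. For non-convex losses without a channel, the standard lower bounds use randomly rotated chain functions \cite{carmon,arjevani}.

The closest result in form is Shadowheart SGD \cite{tyurin}. Its workers accumulate gradients at a fixed model and send several compressed copies over separate noiseless links. Its time complexity contains a geometric mean of a communication cost and a sampling cost, analogous to our $\epsilon^{-3}$ term. Our design borrows this accumulate-and-resend principle. The lower bound in \cite{tyurin} fixes the compressor to be random sparsification and tracks which coordinates have been discovered. That argument does not cover a MAC with arbitrary codes, where signals add coherently and feedback lets the devices correlate their inputs.

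\subsection{Contributions and Organization}
We propose \emph{accumulate-and-repeat OBDA} (AR-OBDA), which contains OBDA as a special case. The results are as follows.
\begin{itemize}
\item \textbf{Gaussian MAC:} AR-OBDA converges for every SNR and batch size (Theorem~\ref{th:awgn}). Its number of rounds is optimal up to an absolute constant among all protocols that evaluate gradients at a common model (Theorem~\ref{th:conv}). We also find the optimal rate of memoryless protocols, and show that the $\epsilon^{-3}$ term persists when devices may keep local models.
\item \textbf{Fading MAC with perfect CSI:} The same number of rounds suffices under Rayleigh fading. It is optimal up to a logarithmic factor, and up to a constant when $K\rho\ge1$ (Theorem~\ref{th:fad}).
\item \textbf{Fading MAC with imperfect CSI:} Bounded estimation errors cost only a constant factor, even if they are biased (Theorem~\ref{th:csi}).
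\end{itemize}

The converse is the main contribution. To our knowledge, it is the first that is tight jointly in the gradient noise, the SNR and the number of devices for non-convex learning over a MAC. It has two ingredients. The first is a chain function, in the tradition of \cite{carmon,arjevani}, in which each link can be passed only after acquiring an amount of information proportional to the model size. A chain that discloses each target only near the preceding one is also used, for a different problem, in \cite{zhou}. The second is a bound on how fast a MAC with feedback delivers this information. For it we adapt the Fisher information inequality of Barnes and \"Ozg\"ur \cite{barnes}, and pass to mutual information by a logarithmic Sobolev inequality as in \cite{aras}.

\emph{Organization:} Section II gives the models and Section III the design. Sections IV and V state the results for AWGN and fading channels, and Section VI concludes. All proofs are in the Appendix.

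\section{Learning and Communication Models}
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and information is measured in nats. The constants $c$, $C$ and those hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\subsection{Learning Model}
A server and $K$ devices seek a point with small gradient of a differentiable loss $F:\RR^q\to\RR$. In round $n=0,\dots,N-1$, device $k$ chooses a \emph{query} $w_k^{(n)}\in\RR^q$. It obtains a stochastic gradient at that point, computed on a mini-batch of size $n_b$. Each such gradient is a fresh, independent draw from a law that depends only on the device and the query.

\subsection{Communication Model}
After computing its gradient, device $k$ transmits a vector $x_k^{(n)}$. Over the AWGN channel the server receives
\begin{equation}
y^{(n)}=\sum_{k=1}^Kx_k^{(n)}+z^{(n)},\qquad z^{(n)}\sim\mathcal N(0,I),
\end{equation}
with independent noise in each round. On every problem instance, the transmissions must satisfy
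\begin{equation}\label{eq:energy}
\E\sum_{n=0}^{N-1}\sum_{k=1}^K\|x_k^{(n)}\|^2\le NKq\rho .
\end{equation}
Thus $\rho>0$ is the SNR per device and model parameter, as in \cite{zhu}. Our scheme uses $q$ real symbols per round. The converse allows any finite number.

A \emph{protocol} lets each query and each transmitted vector be any measurable function of the device's own gradients so far, all earlier channel outputs, and a shared random seed. The output $\hat w$ is a function of the channel outputs and the seed. We distinguish two subclasses.
\begin{itemize}
\item In a \emph{common-model} protocol, all devices query the same point, which is a function of the earlier channel outputs and the seed. This is the gradient-aggregation form of FEEL considered in \cite{zhu}.
\item A \emph{memoryless} protocol is a common-model protocol in which $x_k^{(n)}$ depends on the device's gradients only through the current one, and $\|x_k^{(n)}\|^2\le q\rho$ always. OBDA is memoryless.
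\end{itemize}

Over the fading channel there are $q$ complex symbols per round. Each transmitted symbol is multiplied by a coefficient $h\sim\mathcal{CN}(0,1)$, of which the device has an estimate $\hat h$. The noise has unit variance per real dimension.

\section{Accumulate-and-Repeat OBDA: System Design}
Fix an integer $R\ge1$. Time is divided into $J$ frames of $2R-1$ rounds, so $N=(2R-1)J$. The model equals $w_j$ throughout frame $j$, and $w_0=0$.

\subsection{Transmitter Design}
Device $k$ averages its gradients from the first $R$ rounds of the frame. It takes the element-wise sign $\tilde g_k\in\{\pm1\}^q$ of this average and sends $\sqrt\rho\,\tilde g_k$ in each of the last $R$ rounds.

Under fading it uses truncated channel inversion, as in \cite{zhu}. For a threshold $g_{\sf th}>0$, it sends $\sqrt{\rho_r}\,\tilde g_{k,i}/\hat h$ if $|\hat h|^2\ge g_{\sf th}$, and zero otherwise. We set
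\begin{equation}\label{eq:alpha}
\alpha=\PP(|\hat h|^2\ge g_{\sf th}),\qquad
\rho_r=\frac{\rho}{\E\big[|\hat h|^{-2}\mathbf 1\{|\hat h|^2\ge g_{\sf th}\}\big]}
\ge\frac{\rho g_{\sf th}}{\alpha},
\end{equation}
so that \eqref{eq:energy} holds. The pairs $(h,\hat h)$ all have the same law. We assume that they are i.i.d.\ across devices, independent across frames, and independent of the gradient and channel noise. For a given device they may be arbitrarily correlated within a frame.

\subsection{Receiver Design}
The server averages the real parts of the $R$ received vectors to obtain $\bar y$. It broadcasts $\sign(\bar y)$, and the model becomes
\begin{equation}
w_{j+1}=w_j-\eta\,\sign(\bar y).
\end{equation}
The output $\hat w$ is drawn uniformly from $w_0,\dots,w_{J-1}$. We write $\bar G=\E\|\nabla F(\hat w)\|_1$. For $R=1$, the scheme and the performance measure are those of \cite{zhu}.

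\begin{remark}[Why accumulate and repeat?]
For a small gradient under Gaussian gradient noise, accumulation multiplies the bias of a vote by about $\sqrt R$. Repetition divides the amplitude of the channel noise by $\sqrt R$. Together they gain a factor $R^2$ in power against channel noise, at the price of a factor $O(R)$ in time.
\end{remark}

\section{Convergence Analysis over AWGN Channels}
\subsection{Basic Assumptions}
We use the four assumptions of \cite{zhu}, with given bounds $\Delta,L,\sigma>0$.

\begin{assumption}[Bounded Loss]
$F(0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[Smoothness]
There are $L_i\ge0$ with $\sum_iL_i\le L$ such that, for all $w,w'$,
\[
|F(w')-F(w)-\nabla F(w)^T(w'-w)|\le\frac12\sum_iL_i(w'_i-w_i)^2.
\]
\end{assumption}
\begin{assumption}[Variance Bound]
Every mini-batch gradient at $w$ has mean $\nabla F(w)$. Its $i$-th entry has variance at most $\sigma_i^2/n_b$, where $\sigma_i\ge0$ and $\sum_i\sigma_i\le\sigma$.
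\end{assumption}
\begin{assumption}[Unimodal, Symmetric Noise]
Every entry of a mini-batch gradient is unimodal and symmetric about its mean.
\end{assumption}

An \emph{instance} is a loss together with gradient laws satisfying these assumptions. For a target accuracy $\epsilon>0$, define
\begin{equation}\label{eq:psi}
T_0=\frac{L\Delta}{\epsilon^2},\qquad s=\frac{\sigma}{\epsilon\sqrt{n_b}},\qquad
\Psi=1+\frac1{K^2\rho}+\frac{s}{K\sqrt\rho}+\frac{s^2}K,\qquad
\Psi_1=\Psi+\frac{s^2}{K^2\rho}.
\end{equation}
We assume $T_0\ge1$.

\subsection{Convergence Analysis}
The channel enters our bounds through an effective number of devices $K_e$ and a coherent SNR $\Gamma$, in the combination
\begin{equation}
B(K_e,\Gamma)=\frac4{K_e}+18\sqrt{\frac1{K_e}+\frac1{R\Gamma}}.
\end{equation}
The learning rate is $\eta=\sqrt{2\Delta/(LJ)}$ throughout.

\begin{theorem}\label{th:awgn}
For all $K,n_b,R,J\ge1$ and $\rho>0$, AR-OBDA over the AWGN channel satisfies
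\begin{equation}\label{eq:main}
\bar G\le(1+B)\sqrt{\frac{2L\Delta}{J}}+\left(\frac{6B^2\sigma^2L\Delta}{Rn_bJ}\right)^{1/4}
\end{equation}
with $B=B(K,K^2\rho)$. With $R=\lceil s/(K\sqrt\rho)\rceil$, it reaches $\bar G\le\epsilon$ in $O(T_0\Psi)$ rounds. With $R=1$, it does so in $O(T_0\Psi_1)$ rounds.
\end{theorem}
\begin{proof}See Appendix~\ref{app:awgn}.\end{proof}

\begin{remark}[Comparison with the Earlier Bound]
For $R=1$ and $n_b=N$, the right side of \eqref{eq:main} is $O\big([(1+B)\sqrt{L\Delta}+B\sigma]/\sqrt N\big)$. When $K\sqrt\rho>1$, this recovers \eqref{eq:old} up to a constant. Unlike \eqref{eq:old}, the bound has no pole at $K\sqrt\rho=1$, and it tends to zero for every fixed batch size.
\end{remark}

\subsection{Converse}
Call a protocol \emph{$\epsilon$-accurate} if, on every instance, $\|\nabla F(\hat w)\|_1\le\epsilon$ with probability at least $1/2$.

\begin{theorem}\label{th:conv}
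There are absolute constants $c,C>0$ with the following property. Suppose that
\begin{equation}\label{eq:dim}
T_0\ge C,\qquad q\ge CT_0\big(\rho^{-1}+\ln(KT_0\Psi)\big).
\end{equation}
Then the number of rounds of an $\epsilon$-accurate protocol over the AWGN channel satisfies:
\begin{enumerate}
\item[(a)] $N\ge cT_0\Psi$, if it is a common-model protocol;
\item[(b)] $N\ge cT_0\Psi_1$, if it is memoryless;
\item[(c)] $N\ge cT_0\big(1+s^2/K+\min\{s^2,\,s/(K\sqrt\rho)\}\big)$ in all cases.
\end{enumerate}
The hard instances have additive white Gaussian gradient noise.
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

By Markov's inequality, a protocol with $\E\|\nabla F(\hat w)\|_1\le\epsilon$ on every instance is $2\epsilon$-accurate. After enlarging $C$, the two theorems give the following.

\begin{corollary}
Under \eqref{eq:dim}, the least number of rounds in which a common-model protocol can guarantee $\E\|\nabla F(\hat w)\|_1\le\epsilon$ is $\Theta(T_0\Psi)$, and AR-OBDA attains it. For memoryless protocols the least number is $\Theta(T_0\Psi_1)$, and OBDA attains it.
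\end{corollary}

\begin{remark}[Effect of Channel Noise]
If $K\rho\ge1$, both $\Psi$ and $\Psi_1$ are $\Theta(1+s^2/K)$. OBDA is then optimal, and neither more power nor finer quantization improves the order. At lower SNR the term $s/(K\sqrt\rho)$ can dominate. For example, $\rho=K^{-2}$ and $s=\sqrt K$ give $\Psi=3+\sqrt K$. Removing either source of noise would reduce $\Psi$ to $2$. In the same example $\Psi_1>K$, so every memoryless protocol loses a factor of order $\sqrt K$.
\end{remark}

\begin{remark}[Effect of Local Models]
If $sK\sqrt\rho\ge1$, the bound in (c) has order $T_0\Psi$, so AR-OBDA is optimal among all protocols. Part (c) also covers $H$ local steps per round with batches of size $n_b/H$. Such a scheme is a protocol with $NH$ rounds, batch size $n_b/H$ and SNR $\rho/H$. In sufficiently high dimension it therefore needs $N\ge cT_0\big(s^2/K+\min\{s^2,s/(K\sqrt\rho)\}\big)$, whatever the value of $H$.
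\end{remark}

\section{Convergence Analysis over Fading Channels}
\subsection{Convergence Rate with Perfect CSI}
\begin{theorem}\label{th:fad}
If $\hat h=h$, AR-OBDA satisfies \eqref{eq:main} with $B=B(\alpha K,\alpha^2K^2\rho_r)$. With $g_{\sf th}=1$ and $R=\lceil s/(K\sqrt\rho)\rceil$, it reaches $\bar G\le\epsilon$ in $O(T_0\Psi)$ rounds.

Conversely, assume \eqref{eq:dim}. Every common-model protocol that guarantees $\E\|\nabla F(\hat w)\|_1\le\epsilon/4$ needs
\[
N\ge cT_0\max\left\{1+\frac{s^2}K,\ \frac{\Psi}{\ln(10KqT_0\Psi)}\right\},
\]
even if all fading coefficients are known to everyone in advance.
\end{theorem}
\begin{proof}See Appendix~\ref{app:fad}.\end{proof}

\subsection{Convergence Rate with Imperfect CSI}
\begin{theorem}\label{th:csi}
Suppose $|\hat h-h|\le\kappa\sqrt{g_{\sf th}}$ for some $0\le\kappa<1$. Then AR-OBDA satisfies \eqref{eq:main} with
\[
B=B\Big(\frac{1-\kappa}{1+\kappa}\,\alpha K,\ (1-\kappa)^2\alpha^2K^2\rho_r\Big).
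\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:fad}.\end{proof}

\begin{remark}[Effect of Imperfect CSI]
For given $\alpha$ and $\rho_r$, estimation errors multiply $B$ by at most $(1+\kappa)/(1-\kappa)$. The corresponding result \cite[Theorem 3]{zhu} assumes zero-mean errors with $\kappa\ll1$ and drops second-order terms. Theorem~\ref{th:csi} needs none of these simplifications.
\end{remark}

\section{Concluding Remarks}
One-bit votes, accumulated and repeated, attain the minimax round complexity of common-model FEEL over the Gaussian MAC at every SNR. Several questions remain. Under Rayleigh fading with $K\rho<1$, our bounds differ by a logarithmic factor. For protocols with local models and $sK\sqrt\rho<1$, we have not determined the optimal rate. Finally, as in \cite{zhu}, every device is assumed to estimate the same gradient, so heterogeneous data are not covered.

\appendices
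\section{Proof of Theorem~\ref{th:awgn}}\label{app:awgn}
We allow random gains, so that the argument also applies under fading. In a given frame,
\begin{equation}\label{eq:gain}
\bar y_i=\sum_{k=1}^KA_k\tilde g_{k,i}+\bar z,\qquad \bar z\sim\mathcal N(0,1/R),
\end{equation}
where $A_k=\sqrt\rho$ for the AWGN channel. The error bound used in \cite{zhu} exceeds $1/2$ when the votes are weak. The following lemma gives a positive advantage for votes of any strength.

\begin{lemma}\label{lem:vote}
Let $A_1,\dots,A_K\ge0$ be i.i.d.\ with mean $\mu>0$ and second moment $\nu<\infty$. Let $r_k\in\{\pm1\}$ satisfy $\E r_k\ge m>0$, and let $\bar z\sim\mathcal N(0,1/R)$. If all these variables are independent, then
\[
\E\,\sign\Big(\sum_kA_kr_k+\bar z\Big)\ge\frac m{m+B},\qquad B=B(K\mu^2/\nu,\,K^2\mu^2).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:vote}.\end{proof}

Condition on $w_j$, and write $g=\nabla F(w_j)$ and $\bar\sigma_i=\sigma_i/\sqrt{Rn_b}$. We use two classical facts \cite[Ch.~1]{dharma}. Sums of independent symmetric unimodal variables are symmetric unimodal (Wintner). A symmetric unimodal variable has the law of $VW$, where $V$ is uniform on $[-1,1]$ and independent of $W\ge0$ (Khinchin).

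The noise in the $i$-th entry of an accumulated gradient therefore has this form, with $\E W^2\le3\bar\sigma_i^2$. For $g_i\ne0$, Jensen's inequality gives
\[
\E[\tilde g_{k,i}\,\sign(g_i)]=\PP(|VW|<|g_i|)
\ge\E\frac{|g_i|}{|g_i|+W}\ge\frac{|g_i|}{|g_i|+\sqrt3\bar\sigma_i}.
\]
Apply Lemma~\ref{lem:vote} with $r_k=\tilde g_{k,i}\,\sign(g_i)$. Together with Assumption 2, it yields
\[
\E[F(w_{j+1})-F(w_j)\mid w_j]\le
-\eta\sum_{i:\,g_i\ne0}\frac{g_i^2}{(1+B)|g_i|+\sqrt3B\bar\sigma_i}+\frac{\eta^2L}2 .
\]
By telescoping, the sum over $i$, averaged over frames and in expectation, is at most $\Delta/(\eta J)+\eta L/2=\sqrt{2L\Delta/J}$. The Cauchy--Schwarz inequality, applied jointly over coordinates, frames and randomness, gives
\[
\bar G^2\le\sqrt{\frac{2L\Delta}J}\left((1+B)\bar G+\frac{\sqrt3B\sigma}{\sqrt{Rn_b}}\right).
\]
For $a,b\ge0$, the inequality $x^2\le ax+b$ implies $x\le a+\sqrt b$. This proves \eqref{eq:main}.

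Both terms of \eqref{eq:main} are at most $\epsilon/2$ for $J=\lceil T_0\max\{8(1+B)^2,\,96B^2s^2/R\}\rceil$. If $K_e\ge1/3$, then $B^2=O(1/K_e+1/(R\Gamma))$, and hence
\begin{equation}\label{eq:rounds}
N\le2RJ=O\left(T_0\Big[R+\frac1\Gamma+\frac{s^2}{K_e}+\frac{s^2}{R\Gamma}\Big]\right).
\end{equation}
Substituting $K_e=K$, $\Gamma=K^2\rho$ and the two values of $R$ completes the proof.

\section{Proof of Lemma~\ref{lem:vote}}\label{app:vote}
Denote the expectation by $\psi$. Since $A_k\ge0$, a monotone coupling lets us assume $\E r_k=m$ for all $k$. Put
\[
K_e=K\mu^2/\nu,\qquad V=K\nu+1/R,\qquad \beta=\sqrt V/(K\mu),
\]
so that $B=4/K_e+18\beta$.

Suppose first that $m\ge2\beta$. The sum has mean $K\mu m$ and variance at most $V$. Chebyshev's inequality gives $\psi\ge1-2\beta^2/m^2\ge1-\beta/m\ge m/(m+2\beta)$, which suffices.

Now suppose $m<2\beta$. Put each $k$ in a random set $\mathcal I$ independently with probability $m$. We may take $r_k=1$ on $\mathcal I$ and let the other signs be uniform. Let $W=\sum_{k\in\mathcal I}A_k$, and condition on $\mathcal I$.

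If $|\mathcal I^c|$ is odd, set one of its terms aside. Let $S$ be $\bar z$ plus the remaining terms indexed by $\mathcal I^c$. Then $S$ is independent of $W$. It has the law of $X-X'$, where $X,X'$ are i.i.d.\ and symmetric with variance at most $V/2$. The function $\Lambda(b)=\E\,\sign(b+S)$ is odd and nondecreasing.

We have $\PP(|X|<\sqrt{2V})\ge3/4$. For $b>0$, this range is covered by at most $1+3\sqrt V/b$ disjoint half-open intervals $I_l$ of length $b$. Hence
\[
\Lambda(b)=\PP(|X-X'|<b)\ge\sum_l\PP(X\in I_l)^2
\ge\frac{9/16}{1+3\sqrt V/b}\ge\frac12\cdot\frac b{b+3\sqrt V}.
\]
If no term was set aside, the conditional expectation of the sign is $\E\Lambda(W)$. If a term with gain $A$ was set aside, it is $\frac12\E\Lambda(W+A)+\frac12\E\Lambda(W-A)$. When $\mathcal I$ contains some $k$, we have $\E\Lambda(W-A)\ge\E\Lambda(A_k-A)=0$. When $\mathcal I$ is empty, both $W$ and the conditional expectation are zero. In every case the conditional expectation is at least $\frac12\E\Lambda(W)$.

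Unconditionally, $\E W=Km\mu$ and $\E W^2\le Km\nu+(Km\mu)^2$. By the Cauchy--Schwarz inequality,
\[
\psi\ge\frac14\E\frac W{W+3\sqrt V}
\ge\frac14\cdot\frac{(\E W)^2}{\E W^2+3\sqrt V\,\E W}
\ge\frac m{4m+4/K_e+12\beta}.
\]
Since $3m<6\beta$, the denominator is at most $m+B$.

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}
We construct a loss whose hidden directions must be found one after another, and bound the time and energy needed for each. The following known results are used.
\begin{enumerate}
\item[(F1)] There is an absolute $c_0\in(0,1]$ such that, for $d=\lfloor q/2\rfloor$, some $Q\in\RR^{q\times d}$ with orthonormal columns satisfies $\|Qv\|_1\ge c_0\sqrt q\|v\|$ for all $v$ \cite{kashin}.
\item[(F2)] If $U$ is uniform on the unit sphere of $\RR^n$, $\|v\|\le1$ and $t>0$, then $\PP(\langle U,v\rangle\ge t)\le e^{-nt^2/2}$ \cite{ball}.
\item[(F3)] For the same $U$ and every positive $C^1$ function $p$ on the sphere,
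\[
\E[p\ln p]-\E p\,\ln\E p\le\frac1{2(n-1)}\,\E\frac{\|\nabla p\|^2}{p},
\]
where $\nabla$ is the tangential gradient \cite[Sec.~5.7]{bgl}.
\item[(F4)] For probability measures $P,P'$, one has $\E_PX\le D(P\|P')+\ln\E_{P'}e^X$ (Donsker--Varadhan). By data processing, every event $\mathcal S$ satisfies
\[
P(\mathcal S)\le\frac{D(P\|P')+\ln2}{\ln(1/P'(\mathcal S))}.
\]
\end{enumerate}

\subsection{The Chain Function}
Set $\lambda=1/200$ and $\delta=\lambda/4$. Fix smooth functions with values in $[0,1]$ as follows:
\begin{itemize}
\item $\phi=0$ on $(-\infty,\delta]$, $\phi=1$ on $[1/2,\infty)$, $0\le\phi'\le3$, and $\phi(t)\ge t-2\delta$ for $t\le1/2$;
\item $\chi=1$ on $[0,1/8]$, $\chi=0$ on $[1/4,\infty)$, and $|\chi'|\le10$;
\item $\theta=1$ on $[0,3]$, $\theta=0$ on $[12,\infty)$, and $|t\theta'(t)|\le1$.
\end{itemize}
For $\phi$, mollify $\min\{1,3(t-1.5\delta)_+\}$ at radius $\delta/2$. The other two exist because $10/8>1$ and $\ln4>1$. Let $\Phi(t)=\int_0^t\phi$.

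Let $u_1,\dots,u_T\in\RR^d$ be orthonormal. For $v\in\RR^d$ and $1\le j\le T$, write
\[
t_l=\langle v,u_l\rangle,\qquad e_j(v)=v-\sum_{l\le j}\phi(t_l)u_l,\qquad
\mathcal B_j=\Big\{v:\Big\|v-\sum_{l\le j}u_l\Big\|\le\frac14\Big\}.
\]
Let $\pi$ be the smallest $l\le j$ with $t_l<1/2$. Put $\zeta_j(v)=\chi(\|e_j(v)\|)\,t_\pi$ if such an index exists, and $\zeta_j(v)=0$ otherwise. Define
\begin{equation}\label{eq:chain}
f_j(v)=\frac12\|v\|^2-\theta\big(\|v\|/\sqrt T\big)\sum_{l\le j}\Phi(t_l)-\lambda\zeta_j(v).
\end{equation}
The last term pulls toward the first missing direction, but only where the residual $e_j$ is small. A long step in a direction weakly correlated with $u_j$ leaves a large residual, and so does not expose $u_{j+1}$.

\begin{lemma}\label{lem:chain}
There are absolute constants $C_1,C_2\ge1$ such that the following hold.
\begin{enumerate}
\item[(i)] $f_j$ is smooth, $\|\nabla^2f_j\|\le C_1$, and $f_j(0)-\inf f_j\le T$.
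\item[(ii)] If $v\notin\mathcal B_j$, then $\|\nabla f_j(v)\|\ge\lambda/2$.
\item[(iii)] We have $\nabla f_T(v)=\nabla f_j(v)$ if $\|v\|>12\sqrt T$. The same holds if $v\notin\mathcal B_j$ and $t_l<\delta$ for all $l>j$.
\item[(iv)] Regard $\nabla f_j(v)$ as a function of $u_j$ on the unit sphere of $\{u_1,\dots,u_{j-1}\}^\perp$. It lies within distance $3$ of a vector $m_0(v)$ that does not depend on $u_j$. Its derivative maps a tangent vector $\dot u$ to $a\dot u+D\dot u$, where $|a|\le2$ and $\|D\|_F\le C_2\sqrt T$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

\subsection{The Hard Instance}
Let $b=3\epsilon/(c_0\lambda)$ and $T=\lfloor L\Delta/(C_1b^2)\rfloor$. For $C$ large, \eqref{eq:dim} gives $1\le T\le T_0$, $T=\Theta(T_0)$, and
\begin{equation}\label{eq:dim2}
d-T\ge q/4,\qquad q\rho\ge2,\qquad C_2^2T\le q\min\{1,\rho\}.
\end{equation}
Draw $u_1,\dots,u_T$ as a uniformly random orthonormal system, and set
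\[
F(w)=\frac{C_1b^2}{L}f_T(v),\qquad v=\frac{L}{C_1b\sqrt q}\,Q^Tw .
\]
We identify a query $w$ with its image $v$. Then $\nabla F(w)=(b/\sqrt q)\,Q\nabla f_T(v)$. By Lemma~\ref{lem:chain}(i), Assumptions 1 and 2 hold with $L_i=L/q$. By (F1),
\begin{equation}\label{eq:large}
\|\nabla f_T(v)\|\ge\lambda/2\quad\Longrightarrow\quad\|\nabla F(w)\|_1>\epsilon .
\end{equation}
Let the gradient noise be $\mathcal N\big(0,\sigma^2I/(q^2n_b)\big)$. Assumptions 3 and 4 then hold with $\sigma_i=\sigma/q$. After rescaling, a query at $v$ returns
\begin{equation}\label{eq:obs}
Q\nabla f_T(v)+\frac{s_0}{\sqrt q}\,\xi,\qquad \xi\sim\mathcal N(0,I_q),\qquad s_0=\frac{c_0\lambda}{3}\,s .
\end{equation}
We may assume $N\le2T_0\Psi^2$, since otherwise all three claims hold. Extend the protocol by letting every device query $\hat w$ and stay silent in rounds $n\ge N$.

\subsection{Decomposition into Stages}
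We define an auxiliary run with the same seed and noise as the real run. Let $\tau_0=0$, and let $\tau_j$ be the first round $n>\tau_{j-1}$ in which some query lies in $\mathcal B_j$. The rounds $\tau_{j-1}\le n<\tau_j$ form \emph{stage $j$}. In these rounds, the auxiliary run answers with $f_j$ in place of $f_T$ in \eqref{eq:obs}. From round $\tau_T$ on it uses $f_T$. Up to and including the queries of round $\tau_j$, this run does not involve $u_{j+1},\dots,u_T$.

Put $\tau_{-1}=-1$. Call a query $v$ in round $n\le N$ \emph{lucky} if $\tau_{j-1}<n\le\tau_j$ for some $0\le j<T$, $\|v\|\le12\sqrt T$, and $\langle v,u_l\rangle\ge\delta$ for some $l>j$. Given $u_1,\dots,u_j$ and the run up to this query, each such $u_l$ is uniform on the unit sphere of a subspace of dimension at least $q/4$. By (F2) and \eqref{eq:dim},
\[
\PP(\text{some query is lucky})\le(N+1)KT\exp\Big(-\frac{q\delta^2}{1152\,T}\Big)\le\frac1{20}.
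\]

Suppose that no query is lucky. Consider a query of stage $j$, in a round $n\le N$, with $\|v\|\le12\sqrt T$. It has $t_l<\delta$ for all $l>j$. It also lies outside $\mathcal B_j$: for $n>\tau_{j-1}$ by the definition of $\tau_j$, and for $n=\tau_{j-1}$ because then $t_j<\delta$. Queries of larger norm lie outside $\mathcal B_j$ as well. By Lemma~\ref{lem:chain}(iii) and induction on $n$, the two runs coincide through round $N$. By Lemma~\ref{lem:chain}(ii) and \eqref{eq:large}, an output with $\|\nabla F(\hat w)\|_1\le\epsilon$ then forces $\tau_T\le N$. This happens with positive probability, so $N\ge T$.

For the three parts of the theorem, let $X$ be, respectively,
\[
X_a=\max\Big\{\frac1{K^2\rho},\frac s{K\sqrt\rho},\frac{s^2}K\Big\},\quad
X_b=\max\Big\{X_a,\frac{s^2}{K^2\rho}\Big\},\quad
X_c=\max\Big\{\frac{s^2}K,\min\Big\{s^2,\frac s{K\sqrt\rho}\Big\}\Big\}.
\]
For an integer $R\ge1$, call stage $j$ \emph{cheap} if $\tau_j\le N$, it lasts at most $R$ rounds, and the devices spend total energy at most $RKq\rho$ in it.

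\begin{lemma}\label{lem:stage}
There is an absolute $c_1\in(0,1)$ such that, for $1\le R\le c_1X$, each stage is cheap with probability at most $1/10$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:stage}.\end{proof}

Take $R=\lfloor c_1X\rfloor$, and suppose $R\ge1$. By Markov's inequality, more than $T/2$ stages are cheap with probability at most $1/5$. By \eqref{eq:energy}, the real run spends more than $10NKq\rho$ with probability at most $1/10$. Since $\frac12+\frac1{20}+\frac15+\frac1{10}<1$, there is an outcome in which neither event occurs, no query is lucky, and the output is accurate.

In this outcome all $T$ stages end by round $N$. At most $N/R$ of them last more than $R$ rounds, and at most $10N/R$ spend more than $RKq\rho$. Hence $T/2\le11N/R$. Together with $N\ge T$, this gives
\[
N\ge T\max\{1,\lfloor c_1X\rfloor/22\},
\]
which also holds when $R=0$. All three parts of the theorem follow.

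\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
Write $e=e_j(v)$, so that $\langle e,u_l\rangle=t_l-\phi(t_l)$ for $l\le j$.

\emph{(i)} If $t_l=1/2$ for some $l\le j$, then $\|e\|\ge1/2$, and $\zeta_j$ vanishes near $v$. Elsewhere $\pi$ is locally constant. So $\zeta_j$ is smooth.

Where $\|e\|\le1/4$, we have $-1/4\le t_\pi<1/2$. The Jacobian of $e$ is $I-\sum_l\phi'(t_l)u_lu_l^T$, which has norm at most $2$. The second derivative of $e$ along a unit vector has norm at most $\sup|\phi''|$. Hence
\begin{equation}\label{eq:zeta}
|\zeta_j|\le\tfrac12,\qquad\|\nabla\zeta_j\|\le1+\tfrac12\cdot10\cdot2=11,\qquad\|\nabla^2\zeta_j\|=O(1).
\end{equation}
The sum $W=\sum_{l\le j}\Phi(t_l)$ satisfies $0\le W\le\sqrt T\|v\|$, $\|\nabla W\|\le\sqrt T$ and $\|\nabla^2W\|\le3$. The cutoff $\theta(\|v\|/\sqrt T)$ is supported in $\|v\|\le12\sqrt T$. Its gradient is $O(T^{-1/2})$ and its Hessian is $O(T^{-1})$. The product rule now bounds $\nabla^2f_j$ by an absolute constant. Finally, $f_j(0)=0$ and
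\[
f_j(v)\ge\tfrac12\|v\|^2-\sqrt T\|v\|-\lambda/2\ge-T .
\]

\emph{(ii)} Suppose $\|v\|\ge3\sqrt T$. Then $\|e\|\ge2$, so $\zeta_j$ vanishes nearby. Since $|t\theta'(t)|\le1$, the middle term of \eqref{eq:chain} has gradient of norm at most $2\sqrt T$. Thus $\|\nabla f_j\|\ge\sqrt T\ge1$.

Otherwise $\nabla f_j=e-\lambda\nabla\zeta_j$, and there are three cases. If $\|e\|\ge1/8$, then $\|\nabla f_j\|\ge1/8-11\lambda\ge\lambda/2$. If $\|e\|<1/8$ and $\pi$ exists, then
\[
\langle\nabla f_j,u_\pi\rangle=t_\pi-\phi(t_\pi)-\lambda\le2\delta-\lambda=-\lambda/2 .
\]
If $\|e\|<1/8$ and $\pi$ does not exist, then $e=v-\sum_{l\le j}u_l$, so $v\in\mathcal B_j$.

\emph{(iii)} Both conditions define open sets. On the first, both functions equal $\|v\|^2/2$. On the second, $e_T=e_j$ and $\Phi(t_l)=0$ for $l>j$. If $\pi$ exists for $f_j$, it is the same for $f_T$. If it does not, then $\|e_j\|>1/4$ because $v\notin\mathcal B_j$, so $\zeta_T=\zeta_j=0$.

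\emph{(iv)} Let $m_0$ be the gradient of $\frac12\|v\|^2-\theta(\|v\|/\sqrt T)\sum_{l<j}\Phi(t_l)$. By \eqref{eq:zeta} and $0\le\Phi(t_j)\le\|v\|$, we have $\|\nabla f_j-m_0\|\le2+11\lambda\le3$.

For $\|v\|>12\sqrt T$ the derivative is zero, so assume $\|v\|\le12\sqrt T$. Because
\[
\|e\|^2=\|v\|^2+\sum_{l\le j}\big(\phi(t_l)^2-2t_l\phi(t_l)\big),
\]
we can write $f_j(v)=\tilde f(t_1,\dots,t_j,\|v\|^2)$ with a smooth $\tilde f$ that does not depend on the $u_l$. Then $\nabla f_j=\sum_{l\le j}(\partial_l\tilde f)u_l+2(\partial_{j+1}\tilde f)v$. Its derivative in $u_j$ has the form $\dot u\mapsto a\dot u+\langle v,\dot u\rangle r$ for some vector $r$, where
\[
a=\partial_j\tilde f=-\theta\,\phi(t_j)-\lambda\chi\,\mathbf 1\{\pi=j\}
+\lambda t_\pi\chi'(\|e\|)\frac{\phi(t_j)+\phi'(t_j)(t_j-\phi(t_j))}{\|e\|}.
\]
The last two terms are absent if $\pi$ does not exist. Where $\chi'\ne0$, we have $\|e\|\ge1/8$ and $|t_j-\phi(t_j)|\le1/4$. So $|a|\le1+\lambda+70\lambda\le2$.

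It remains to bound the rank-one part $D$. Moving $u_j$ in a unit tangent direction $\dot u$ amounts to a rotation $O$ in the plane of $u_j$ and $\dot u$, which fixes $u_1,\dots,u_{j-1}$. It changes $\nabla f_j(v)$ into $O\nabla f_j(O^Tv)$. The whole derivative therefore has norm at most $\|\nabla f_j(v)\|+C_1\|v\|\le\lambda+2C_1\|v\|$. Hence $\|D\|_F=\|D\|=O(\sqrt T)$.

\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}
Assume $\tau_{j-1}\le N$, since otherwise the stage is not cheap. Condition on the seed, on $u_1,\dots,u_{j-1}$, and on the auxiliary run before round $\tau_{j-1}$. Then $U=u_j$ is uniform on the unit sphere of a subspace of dimension at least $q/4+1$. The devices' rules are now deterministic, and the remaining noise is fresh.

For a unit vector $u$, the condition $\|v'-u\|\le1/4$ implies $v'\ne0$ and $\langle u,v'\rangle\ge\sqrt{15}\,\|v'\|/4$. So (F2) gives
\begin{equation}\label{eq:cap}
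\PP(v\in\mathcal B_j)\le e^{-q/9}\qquad\text{for every fixed }v .
\end{equation}

\emph{Step 1: An experiment with bounded energy.}
Renumber the rounds of the stage from $1$. Run $R$ rounds with answers from $f_j$, whether or not a query enters $\mathcal B_j$. Let $\omega\in\{0,\dots,R\}$ be the largest $n$ such that the total energy in rounds $1,\dots,n$ is at most $RKq\rho$. After round $\omega$, replace all channel inputs by zero. Let
\[
Z=(\omega,y^{(1)},\dots,y^{(R)}).
\]
Let $\xi_k=(\xi_k^{(1)},\dots,\xi_k^{(R)})$ be the gradient noise of device $k$, and let $\xi=(\xi_1,\dots,\xi_K)$. Given $(U,Z)$, the queries and inputs of device $k$ are causal functions of $\xi_k$ alone.

Let $\mathcal S$ be the event that some query in rounds $2,\dots,R+1$ lies in $\mathcal B_j$. If the stage is cheap, the experiment agrees with it up to and including the query that ends it. So it suffices to prove $\PP(\mathcal S)\le1/10$.

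\emph{Step 2: Information about the gradient noise.}
Fix $U=u$, and write $I_u$ for mutual information under this condition. Let $\xi_{-k}$ be the noise of all devices other than $k$. Consider the reference law for $Z$ in which $\omega$ is drawn uniformly, device $k$ is silent, and the others follow their rules through round $\omega$. This law depends on $\xi$ only through $\xi_{-k}$. The log-likelihood ratio of the true law of $Z$ given $\xi$ to the reference law is
\[
\ln(R+1)+\sum_{n\le\omega}\Big(\langle x_k^{(n)},z^{(n)}\rangle+\tfrac12\|x_k^{(n)}\|^2\Big).
\]
Both $x_k^{(n)}$ and the event $\{n\le\omega\}$ are determined before $z^{(n)}$ is drawn. Therefore
\[
I_u(\xi_k;Z\mid\xi_{-k})\le\ln(R+1)+\tfrac12\,\E\sum_{n\le\omega}\|x_k^{(n)}\|^2 .
\]
Since the $\xi_k$ are independent, the left side dominates both $I_u(\xi_k;Z)$ and $I_u(\xi_k;Z\mid\xi_1,\dots,\xi_{k-1})$. Sum over $k$, and use $\ln(R+1)\le Rq\rho/2$ from \eqref{eq:dim2}. This gives
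\begin{equation}\label{eq:noiseinfo}
\sum_kI_u(\xi_k;Z)\le KRq\rho,\qquad I_u(\xi;Z)\le KRq\rho .
\end{equation}
Now use the reference law in which all devices are silent. It depends on neither $U$ nor $\xi$. Since $\|\sum_kx_k\|^2\le K\sum_k\|x_k\|^2$, the same calculation gives
\begin{equation}\label{eq:coherent}
I(U;Z)\le K^2Rq\rho .
\end{equation}

\emph{Step 3: Information about the direction.}
Let $p_u(Z)$ be the density of $Z$ given $U=u$, and let $\mathcal J(u)=\E_u\|\nabla_u\ln p_u(Z)\|^2$. The joint density of $Z$ and all observed gradients is a product of two factors. One is bounded and does not involve $u$, because $\omega$ and the inputs are functions of the observations and outputs. The other is the product of the Gaussian densities of the observations.

By Lemma~\ref{lem:chain}(iv), the means of these Gaussians have bounded oscillation and bounded derivatives in $u$, uniformly over queries. We may therefore differentiate under the integral sign. The score of $Z$ is then the conditional expectation of the joint score:
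\[
\nabla_u\ln p_u(Z)=\frac{\sqrt q}{s_0}\,
\E_u\Big[\Pi Q^T\sum_kM_k+\sum_{k,n}D_{k,n}^TQ^T\xi_k^{(n)}\ \Big|\ Z\Big],
\qquad M_k=\sum_na_{k,n}\xi_k^{(n)} .
\]
Here $\Pi$ is the projection onto the tangent space at $u$. The quantities $a_{k,n}$ and $D_{k,n}$ come from Lemma~\ref{lem:chain}(iv) at the query of device $k$ in round $n$. They are determined before the noise of that round is drawn. By orthogonality of the summands and \eqref{eq:dim2},
\begin{equation}\label{eq:orth}
\E_u\Big\|\sum_kM_k\Big\|^2\le4KRq,\qquad
\E_u\Big\|\sum_{k,n}D_{k,n}^TQ^T\xi_k^{(n)}\Big\|^2\le KRC_2^2T\le KRq\min\{1,\rho\}.
\end{equation}

We need a second bound on the $M_k$ term, which follows the idea of \cite{barnes}. Fix the value of $Z$, and regard $M_k$ as a function of $\xi_k$. Each $a_{k,n}\in[-2,2]$ depends only on $\xi_k^{(1)},\dots,\xi_k^{(n-1)}$. Under the standard Gaussian law of $\xi_k$, successive conditioning therefore gives $\E e^{\langle r,M_k\rangle}\le e^{2R\|r\|^2}$ for every vector $r$. Applying (F4) and optimizing over $r$, we obtain
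\[
\|\E_u[M_k\mid Z]\|^2\le8R\,D\big(P_{\xi_k\mid Z,u}\,\|\,P_{\xi_k}\big).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:noiseinfo},
\[
\E_u\Big\|\sum_k\E_u[M_k\mid Z]\Big\|^2\le8KR\sum_kI_u(\xi_k;Z)\le8K^2R^2q\rho .
\]
Combining this with \eqref{eq:orth} and Jensen's inequality gives, for every $u$,
\begin{equation}\label{eq:fisher}
\mathcal J(u)\le\frac{18KRq^2}{s_0^2}\min\{1,KR\rho\}.
\end{equation}
For each $Z$, the function $u\mapsto p_u(Z)$ is either positive everywhere or identically zero. Apply (F3) to it and integrate over $Z$. This yields
\begin{equation}\label{eq:info}
I(U;Z)\le\frac2q\,\E\mathcal J(U)\le\frac{36q}{s_0^2}\min\{KR,\ K^2R^2\rho\}.
\end{equation}

For a memoryless protocol, $\omega=R$ always. The score of $Z$ is the sum of the scores of $y^{(n)}$ given the earlier outputs, and these are martingale differences. Given $u$ and the earlier outputs, round $n$ is itself an experiment of the above kind with $R=1$. Applying \eqref{eq:fisher} to each round gives
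\begin{equation}\label{eq:memoryless}
I(U;Z)\le36qRK^2\rho/s_0^2 .
\end{equation}

\emph{Step 4: Change of measure.}
In each case below we find a law $P'$ such that the true law $P$ satisfies
\begin{equation}\label{eq:goal}
D(P\|P')\le q/400,\qquad P'(\mathcal S)\le e^{-q/20}.
\end{equation}
Since $q\ge400$, (F4) then gives $\PP(\mathcal S)\le1/10$. Recall that $s/s_0$ is an absolute constant, and choose $c_1$ sufficiently small. Since $R\le\Psi^2$, condition \eqref{eq:dim} lets us assume $\ln(KR)\le q/400$.

\emph{Parts (a) and (b).} The queries are functions of $Z$. Take $P'=P_U\otimes P_Z$, so that $D(P\|P')=I(U;Z)$. Whichever term attains the maximum in $X$, one of \eqref{eq:coherent}, \eqref{eq:info} and \eqref{eq:memoryless} gives $I(U;Z)=O(c_1q)$. By \eqref{eq:cap}, $P'(\mathcal S)\le Re^{-q/9}$. So \eqref{eq:goal} holds.

\emph{Part (c), with $R\le c_1s^2/K$.} Let $P$ be the joint law of $U$, the observations and $Z$. Let $P'$ be the law obtained by replacing $\nabla f_j$ with $m_0$ in every answer. By Lemma~\ref{lem:chain}(iv) and the chain rule,
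\[
D(P\|P')\le\frac{9KRq}{2s_0^2}=O(c_1q).
\]
Under $P'$ the queries are independent of $U$, so $P'(\mathcal S)\le KRe^{-q/9}$. Again \eqref{eq:goal} holds.

\emph{Part (c), with $R>c_1s^2/K$.} Now $R\le c_1s^2$ and $K^2R^2\rho\le c_1^2s^2<c_1KR$. In particular, $KR\rho\le c_1$. Regard $\mathcal S$ as an event in $(U,Z,\xi)$, and take $P'=P_U\otimes P_Z\otimes P_\xi$. By \eqref{eq:noiseinfo} and \eqref{eq:info},
\[
D(P\|P')=I(U;Z)+I(\xi;Z\mid U)=O(c_1q).
\]
Under $P'$, fix $Z$ and a device $k$. If its answers used $m_0$ in place of $\nabla f_j$, its queries would be independent of $U$. They would then meet $\mathcal B_j$ with probability at most $Re^{-q/9}$. Restoring $\nabla f_j$ shifts each of its $R$ observations by at most $3\sqrt q/s_0$ noise standard deviations. The corresponding likelihood ratio has second moment at most $e^{9Rq/s_0^2}$. The Cauchy--Schwarz inequality and a union bound over devices give
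\[
P'(\mathcal S)\le K\sqrt R\,\exp\Big(-\frac q{18}+\frac{9Rq}{2s_0^2}\Big)\le e^{-q/20}.
\]
This proves \eqref{eq:goal} in the last case.

\section{Proofs of Theorems~\ref{th:fad} and~\ref{th:csi}}\label{app:fad}
\emph{Upper bounds.} Perfect CSI is the case $\kappa=0$. Equation \eqref{eq:gain} holds with $A_k$ equal to the average, over the $R$ transmissions, of
\[
\sqrt{\rho_r}\,\mathrm{Re}(h/\hat h)\,\mathbf 1\{|\hat h|^2\ge g_{\sf th}\}.
\]
Whenever a symbol is sent, $|h/\hat h-1|\le\kappa$. Hence $0\le A_k\le(1+\kappa)\sqrt{\rho_r}$, and
\[
\mu\ge(1-\kappa)\alpha\sqrt{\rho_r},\qquad \nu\le(1+\kappa)\sqrt{\rho_r}\,\mu .
\]
The gains are i.i.d.\ across devices and independent of the current model and votes. Since $B$ decreases in both arguments, Appendix~\ref{app:awgn} gives \eqref{eq:main} with the stated values of $B$.

For $\kappa=0$ and $g_{\sf th}=1$, we have $\alpha=1/e$. By \eqref{eq:alpha}, $K_e=K/e\ge1/3$ and $\Gamma\ge K^2\rho/e$. So \eqref{eq:rounds} gives $N=O(T_0\Psi)$.

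\emph{Lower bound.} We may assume $N\le T_0\Psi$. Let $\ell=\ln(10KqT_0\Psi)$, and include all $NKq$ fading coefficients in the shared seed. Since $\PP(|h|^2>\ell)=e^{-\ell}$, some gain exceeds $\ell$ with probability at most $1/10$. Silence all devices on this event.

By Markov's inequality, the modified protocol has $\|\nabla F(\hat w)\|_1\le\epsilon$ with probability at least $3/4-1/10>1/2$. Regard the faded signals as the channel inputs. The result is an $\epsilon$-accurate common-model protocol for the AWGN channel, with $2q$ real symbols per round and SNR $\ell\rho$. Condition \eqref{eq:dim} remains true at this larger SNR. Replacing $\rho$ by $\ell\rho$ in \eqref{eq:psi} leaves a value of at least $\max\{1+s^2/K,\ \Psi/\ell\}$. Theorem~\ref{th:conv}(a) completes the proof.

\end{document}
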